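# A Sharp Spectral Bound on Batch Diversity at Zero Distortion

Claude

*Autonomous unpublished manuscript*

## Abstract

A batch of $B$ responses can be more diverse than independent samples while every response keeps the model distribution. The attainable diversity is determined by $M_B$, the least variance of the batch feature mean. We ask how large $M_B$ can be for features in the unit ball whose second-moment matrix has eigenvalues $\lambda_j$. For every spectrum, batch size, and dimension, the worst case of $B^2M_B$ lies between $\sum_j\psi(B\lambda_j)$ and $\sum_j\psi(B\lambda_j)+1$, where $\psi(x)=x(1-x)$ for $x\le1/2$ and $\psi(x)=1/4$ otherwise. The lower bound comes from signed one-hot features. For small batches we also obtain an exact inequality. If the features lie within distance $r$ of their mean and the covariance $\Sigma$ satisfies $4B\|\Sigma\|\le r^2$, then diversity at least $1+\operatorname{tr}\Sigma^2/(r^2\operatorname{tr}\Sigma)$ is attainable at zero distortion. Rescaled one-hot features give equality. The results rest on a sampling theorem for arbitrary inclusion probabilities, which also gives dimension-free guarantees for selection from a finite pool.

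## 1 Introduction

Dependent sampling can spread out the responses in a batch without changing the distribution of any response. Anonymous (2027) showed that the maximum diversity at every distortion bound is a function of $M_B(P_0)$, the least variance of the mean of $B$ feature vectors with common distribution $P_0$. That paper computes $M_B(P_0)$ for one-hot class features. For embeddings, its method Release solves a linear program on a pool of responses, with no formula for the resulting gain. We ask whether an embedding can be harder to diversify than class features with the same spectrum. If class features may carry a sign, the answer is no, up to an additive constant in $B^2M_B$.

Constants matter in this question. Independent sampling has diversity 1, and no batch exceeds $B/(B-1)$ at zero distortion. When the batch is small relative to the effective dimension of the features, the worst-case gain is a second-order term in $M_B$. A bound that loses a constant factor then certifies no gain.

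Several results bound the variance of a sum in terms of dimension. For features in the unit ball of $\mathbb R^d$, Maurey's sampling argument gives $B^2M_B\le B$ (Pisier, 1981), and the Shapley–Folkman argument gives $B^2M_B\le d$ (Starr, 1969; Cassels, 1975). Tinarrage (2026) determined the optimal dimension-dependent constant in the approximate Carathéodory theorem. Pinasco (2026) determined the sharp constant for subset sums of prescribed cardinality. In both problems the regular simplex is extremal. These bounds reduce to Maurey's bound as $d\to\infty$, however little variance the added coordinates carry.

Other results adapt to the spectrum. The Gram–Schmidt walk (Bansal et al., 2018) yields a design whose imbalance covariance satisfies a ridge-type bound (Harshaw et al., 2024). The main analysis of that design uses inclusion probabilities $1/2$ and a random sample size. Kernel thinning (Dwivedi & Mackey, 2024) and low-rank thinning (Carrell et al., 2025) select equal-weight subsets whose error adapts to the kernel or its eigenvalues, up to constant or logarithmic factors. These methods are efficient and also give tail bounds. To our knowledge, their analyses do not identify the worst case for a given spectrum.

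The quantity $M_B$ also appears outside subset selection. The condition $M_B=0$ is complete mixability (Wang & Wang, 2011), and computing $M_B$ is a multi-marginal transport problem with repulsive harmonic cost (Di Marino et al., 2015). Our proofs use the method of linear dependencies (Beck & Fiala, 1981), which is the flight phase of the cube method (Deville & Tillé, 2004). We combine it with first-order conditions for a worst-case Gram matrix. Nikolov (2013) earlier applied semidefinite duality to vector balancing.

The paper has three parts. (i) We determine the worst case of $B^2M_B$ for every spectrum within an additive error of at most 1. (ii) For small batches, we prove a lower bound on diversity that does not depend on $B$ or $d$, and we give a $d$-parameter family of equality cases. (iii) We prove the underlying theorem for finite pools with arbitrary inclusion probabilities and derive finite-sample guarantees for Release and its adaptive variant.

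## 2 A Spectral Theory of Batch Diversity

We first bound $M_B$ in terms of the spectrum and show that the bound is sharp. We then remove the additive error for small batches. Finally, we relate the results to dimension bounds and existing metrics. The proofs are in Appendix B and rely on Theorem 3.1.

**Setting.** We follow the notation of Anonymous (2027). Let $B\ge2$ and $c_B=B/(B-1)$. The features of one response have distribution $P_0$ on $\mathbb R^d$, with mean $m_0$ and total variance $s_0^2\in(0,\infty)$. A batch $(X_1,\dots,X_B)$ with joint distribution $\Pi$, mean $\bar X$, and average marginal $\bar\Pi$ has distortion and diversity

$$D(\Pi)=\frac{W_2(\bar\Pi,P_0)}{s_0},\qquad \mathrm{Div}(\Pi)=\frac{\sum_{i<j}\mathbb E\|X_i-X_j\|^2}{s_0^2B(B-1)}.$$

Let $M_B(P_0)$ be the infimum of $\mathbb E\|\bar X-m_0\|^2$ over batches with $X_i\sim P_0$ for all $i$. Theorem 2.3 of Anonymous (2027) states that, for every $\rho\ge0$,

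$$\mathrm{Div}^\star(\rho):=\max_{D(\Pi)\le\rho}\mathrm{Div}(\Pi)=c_B\left(\sqrt{1-M_B(P_0)/s_0^2}+\rho\right)^2.\tag{1}$$

An upper bound on $M_B(P_0)$ therefore bounds the maximum diversity from below at every $\rho$.

**Definition 2.1.** The *spectrum* of $P_0$ is the list $\lambda_1\ge\dots\ge\lambda_d$ of eigenvalues of $\int yy^\top\,dP_0(y)$. Put

$$\psi(x)=\begin{cases}x(1-x),&0\le x\le1/2,\\ 1/4,&x>1/2,\end{cases}\qquad V_B(\lambda)=\sum_j\psi(B\lambda_j),\qquad U_B(\lambda)=V_B(\lambda)+\min\{1,2B\lambda_1\}.$$

A distribution on the unit ball has $\sum_j\lambda_j\le1$. Translation and scaling reduce any other ball to this case.

**Theorem 2.2.** *Let $\lambda_1\ge\dots\ge\lambda_d\ge0$ and $0<\sum_j\lambda_j\le1$. Then*

$$V_B(\lambda)\ \le\ \sup_{P_0}B^2M_B(P_0)\ \le\ U_B(\lambda),\tag{2}$$

*where the supremum is over distributions on the unit ball with spectrum $\lambda$. The lower bound holds for a distribution supported on $\{0,\pm e_1,\dots,\pm e_d\}$.*

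If $\sum_j\lambda_j=1$ and $B\lambda_1\le1/2$, the distribution in the lower bound consists of class features with class probabilities $\lambda_j$. Every unit-norm embedding with that spectrum has a value of $B^2M_B$ at most $2B\lambda_1$ above the value for these class features.

An additive term is necessary. If $P_0$ is uniform on $\{-1,1\}$ and $B$ is odd, then $B^2M_B(P_0)=1$ and $V_B(\lambda)=1/4$.

For small $B$, the additive term can be as large as the gain over independent sampling. The next theorem has no such term. It measures the radius from the mean.

**Theorem 2.3.** *Suppose $\|y-m_0\|\le r$ on the support of $P_0$, and let $\sigma_1\ge\dots\ge\sigma_d$ be the eigenvalues of the covariance matrix $\Sigma$ of $P_0$. Then*

$$\mathrm{Div}^\star(0)\ge1+\frac1{r^2s_0^2}\sum_j\left[\sigma_j^2-\Big(\sigma_j-\frac{r^2}{4B}\Big)_+^2\right].\tag{3}$$

*In particular, if $4B\sigma_1\le r^2$, then*

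$$\mathrm{Div}^\star(0)\ge1+\frac{\operatorname{tr}\Sigma^2}{r^2\operatorname{tr}\Sigma}.\tag{4}$$

For $B=2$, the density $1-\langle x-m_0,y-m_0\rangle/r^2$ with respect to $P_0\otimes P_0$ gives (4) directly. Theorem 2.3 shows that the same gain is available for all pairs at once in a batch of size up to $r^2/(4\sigma_1)$. The gain cannot be improved.

**Proposition 2.4.** *Let $0<p_j\le1/(4B+2)$ for $1\le j\le d$, with $\sum_jp_j\le1$. Let $P_0$ give mass $p_j$ to $e_j/\sqrt{1-2p_j}$ and the remaining mass to $0$. With $r^2=1+\|m_0\|^2$, the hypotheses of (4) hold, and (4) is an equality.*

For $d=1$, these are rescaled binary correctness features.

**Spectrum and dimension.** Concavity and monotonicity of $\psi$ give $V_B(\lambda)\le d\,\psi(B/d)$. This is at most $\max_{k\le B}k(d+1-k)/d$, the regular-simplex value that appears in Pinasco (2026). Thus (2) never exceeds that dimension bound by more than 1, and it can be smaller by an arbitrarily large factor.

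The proof of Theorem 2.2 applies without change in a separable Hilbert space. If $\lambda_j\sim\gamma j^{-\alpha}$ with $\alpha>1$, comparison of $V_B(\lambda)$ with $\int_0^\infty\psi(B\gamma u^{-\alpha})\,du$ gives the worst case with its exact constant:

$$\sup_{P_0}M_B(P_0)\sim\frac{\alpha^2(2\gamma)^{1/\alpha}}{2(\alpha-1)(2\alpha-1)}\,B^{-2+1/\alpha}\qquad(B\to\infty).$$

**Spectrum and existing metrics.** For unit-norm embeddings, the Vendi score treats the $\lambda_j$ as probabilities of effective classes and exponentiates their entropy (Friedman & Dieng, 2023). Theorem 2.2 gives that reading an operational meaning. If the features lie on a sphere about their mean, the gain in (4) is the reciprocal of the effective dimension $(\operatorname{tr}\Sigma)^2/\operatorname{tr}\Sigma^2$. For a kernel feature map, $M_B$ is the least expected squared maximum mean discrepancy of $B$ equally weighted points with the correct marginals.

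## 3 Selection from a Finite Pool

We state a sampling theorem for arbitrary inclusion probabilities and apply it to the two methods of Anonymous (2027). The proofs are in Appendix A.

### 3.1 Prescribed inclusion probabilities

For $0<t\le1/2$, define

$$\psi_t(x)=x-x^2+(x-t)_+^2,\qquad \Psi_t(A)=\operatorname{tr}\psi_t(A)\quad(A\succeq0).$$

Then $\psi_{1/2}=\psi$, and $\psi_t=\psi$ on $[0,t]$.

**Theorem 3.1.** *Let $0<t\le1/2$, let $\theta\in[0,1]^n$, and let $v_1,\dots,v_n$ be vectors in a Euclidean space. Put*

$$A=\sum_i\theta_iv_iv_i^\top,\qquad \Phi=\Psi_t(A)+2t\sum_i\theta_i\big(\|v_i\|^2-1\big)_+.$$

*(a) There is a random $z\in\{0,1\}^n$ with $\mathbb Ez=\theta$ and $\mathbb E\|\sum_i(z_i-\theta_i)v_i\|^2\le\Phi$.*

*(b) If $k=\sum_i\theta_i$ is an integer, there is a random $z\in\{0,1\}^n$ with $\mathbb Ez=\theta$, with $\sum_iz_i=k$ almost surely, and with*

$$\mathbb E\Big\|\sum_i(z_i-\theta_i)v_i\Big\|^2\le\Phi+2t.\tag{5}$$

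For vectors in the unit ball, $\Phi=\Psi_t(A)$. At $t=1/2$, the signed class features of Theorem 2.2, split into copies, give equality in (a) for every spectrum of $A$. When the sample size may be random, the worst case is therefore exactly $\operatorname{tr}\psi(A)$. The additive term in (2) is the cost of fixing the size.

**Relation to survey sampling.** For $v_i=y_i/\theta_i$, the left side of (5) is the total variance of the Horvitz–Thompson estimator of $\sum_iy_i$. Sampling with replacement gives the bound $\operatorname{tr}A$, and so does Sampford's design without replacement (Gabler, 1981). Theorem 3.1 replaces each eigenvalue $x\le1/2$ of $A$ by $x(1-x)$. The factor $1-x$ acts as a finite-population correction for that eigenvalue, and it persists when all inclusion probabilities are small.

### 3.2 Release and Diversity-Adaptive Release

Release generates $N\ge B$ independent responses. It chooses a distribution on $B$-element subsets that maximizes the expected pairwise squared distance under a transport constraint. Inclusion probabilities $B/N$ satisfy the constraint for every $\rho\ge0$.

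Diversity-Adaptive Release (DAR) generates $m$ pilot responses and then $N_T\in[B,T-m]$ further independent responses, where $N_T$ depends on the pilot. It maximizes the same objective. Its constraint holds for every $\rho\ge0$ if pilot responses have inclusion probability $B/T$ and the others have inclusion probability $B(T-m)/(TN_T)$.

**Corollary 3.2.** *Let $P_0$ be supported in the unit ball with spectrum $\lambda$. For every $\rho\ge0$, the batch distribution $\Pi$ of either method with exact optimization satisfies*

$$\mathrm{Div}(\Pi)\ge c_B\left(1-\tau-\frac{U_B(\lambda)}{B^2s_0^2}\right),\tag{6}$$

*where $\tau=1/N$ for Release and $\tau=m/T^2+(1-m/T)^2\,\mathbb E[1/N_T]$ for DAR.*

For $N\ge B^2$, Release therefore has diversity at least $c_B\big(1-(V_B(\lambda)+2)/(B^2s_0^2)\big)$ in every dimension. For the distribution in the lower bound of Theorem 2.2, no method at zero distortion exceeds $c_B\big(1-V_B(\lambda)/(B^2s_0^2)\big)$, even if it knows $P_0$.

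## 4 Conclusion

The feature spectrum determines the worst-case minimum variance of a batch sum within an additive constant. Each eigenvalue contributes a Bernoulli variance, capped at $1/4$, and signed class features force that contribution. For small batches, the guaranteed gain over independent sampling is $\operatorname{tr}\Sigma^2/(r^2\operatorname{tr}\Sigma)$, with equality for rescaled class features. A pool of $B^2$ responses brings Release within a further additive constant of the worst-case variance bound.

## 5 Limitations and Future Work

The proofs establish existence. Release meets (6) because it solves its linear program, but we give no polynomial-time method with the same constants. Theorem 3.1 controls total variance and gives no separate bound for each direction.

Two constants remain undetermined. The best universal additive constant in (2) lies between $3/4$ and $1$. The largest admissible bound on $B\sigma_1/r^2$ in (4) lies between $1/4$ and $1/2$. For the upper limit, take the lower-bound distribution of Theorem 2.2 with $\lambda_j=1/d$, and let $d\to\infty$ with $B/d\to x\in(1/2,1)$. Then $r\to1$ and $B^2M_B\ge d/4$, whereas (4) would give $B^2M_B\le(x(1-x)+o(1))d$.

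The bounds describe the worst case. A particular embedding can be much easier, since every symmetric distribution has $M_B=0$ for even $B$. We report no experiments and do not measure how close language-model embeddings come to the bounds.

## A Proofs for Section 3

Symmetric matrices carry the inner product $\langle A,A'\rangle=\operatorname{tr}(AA')$ and the norm $\|\cdot\|_F$. For $A\succeq0$, let $A_t$ be obtained by replacing each eigenvalue $x$ with $\min\{x,t\}$.

The function $\psi_t$ is concave with derivative $1-2\min\{x,t\}$. Klein's inequality states that $\operatorname{tr}f(A')\le\operatorname{tr}f(A)+\langle f'(A),A'-A\rangle$ for differentiable concave $f$ (Carlen, 2010). Hence, for $A,A'\succeq0$,

$$\Psi_t(A')\le\Psi_t(A)+\langle I-2A_t,\,A'-A\rangle.\tag{7}$$

In particular, $\Psi_t$ is concave. Applying (7) at the base points $A+A'$ and $A$ gives

$$(1-2t)\operatorname{tr}A'\le\Psi_t(A+A')-\Psi_t(A)\le\operatorname{tr}A'.\tag{8}$$

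The identity $\psi_t(x)-x\psi_t'(x)=\min\{x,t\}^2$ gives

$$\Psi_t(A)=\langle I-2A_t,A\rangle+\|A_t\|_F^2.\tag{9}$$

Let $\theta\in[0,1]^n$ have integer sum $k$. A *design* is the distribution of a random $z\in\{0,1\}^n$ with $\sum_iz_i=k$ and $\mathbb Ez=\theta$. Designs exist because $\{x\in[0,1]^n:\sum_ix_i=k\}$ has integral vertices. Put

$$W(\theta,v)=\min_{\text{designs}}\mathbb E\Big\|\sum_i(z_i-\theta_i)v_i\Big\|^2.$$

Deleting an index with $\theta_i\in\{0,1\}$ does not change $W$.

For $\theta\in(0,1)^n$, define

$$a_i=\sqrt{\theta_i},\qquad \Gamma_{ij}=a_ia_j\langle v_i,v_j\rangle,\qquad C_{ij}=\frac{\operatorname{Cov}(z_i,z_j)}{a_ia_j},\qquad Q=I-\frac{aa^\top}{k}.$$

The matrices $C$ of all designs form a compact convex set $\mathcal C$. Each satisfies

$$C\succeq0,\qquad Ca=0,\qquad C_{ii}=1-\theta_i.\tag{10}$$

For fixed $\theta$ we write $W(\Gamma)=\min_{C\in\mathcal C}\langle C,\Gamma\rangle$, which equals $W(\theta,v)$ and is continuous in $\Gamma$. Every $\Gamma\succeq0$ arises from vectors in $\mathbb R^n$. The matrices $\Gamma$ and $A=\sum_i\theta_iv_iv_i^\top$ have the same nonzero eigenvalues, so $\Psi_t(\Gamma)=\Psi_t(A)$. Also, $\Gamma a=0$ if and only if $\sum_i\theta_iv_i=0$. Affinely independent vectors have $\operatorname{rank}\Gamma\ge n-1$.

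The inductions below fix $\theta$ and choose the worst $\Gamma$. Lemma A.1 handles affinely dependent vectors, and Lemma A.2 gives a first-order condition in the remaining case.

**Lemma A.1.** *Let $\theta\in(0,1)^n$, and let $v_1,\dots,v_n$ be affinely dependent. Then $\theta=\alpha\theta^++(1-\alpha)\theta^-$ for some $\alpha\in(0,1)$ and $\theta^\pm\in[0,1]^n$. Each $\theta^\pm$ has a coordinate in $\{0,1\}$ and the same values of $\sum_i\theta_i$ and $\sum_i\theta_iv_i$ as $\theta$. Moreover,*

$$W(\theta,v)\le\alpha W(\theta^+,v)+(1-\alpha)W(\theta^-,v).$$

*Proof of Lemma A.1.* Choose $h\ne0$ with $\sum_ih_i=0$ and $\sum_ih_iv_i=0$. Let $\theta^\pm$ be the endpoints of the segment $(\theta+\mathbb Rh)\cap[0,1]^n$. Mix optimal designs for $\theta^+$ and $\theta^-$ with weights $\alpha$ and $1-\alpha$. The sum $\sum_iz_iv_i$ has the same mean under both designs, so its variance under the mixture is the weighted average of the two variances. □

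**Lemma A.2.** *Let $\mathcal G$ be a convex set of positive semidefinite matrices, let $\mathcal L$ be a compact convex set of affine functions on symmetric matrices, and put $f=\min_{\ell\in\mathcal L}\ell$. Let $c\ge0$, and suppose $\Gamma$ maximizes $f-c\Psi_t$ on $\mathcal G$. Then there is $\ell\in\mathcal L$ such that $\ell(\Gamma)=f(\Gamma)$ and $\Gamma$ maximizes $\ell-c\langle I-2\Gamma_t,\cdot\rangle$ on $\mathcal G$.*

*Proof of Lemma A.2.* Put $S=I-2\Gamma_t$. By maximality and (7), every $\Gamma'\in\mathcal G$ satisfies

$$f(\Gamma')-f(\Gamma)\le c\big(\Psi_t(\Gamma')-\Psi_t(\Gamma)\big)\le c\langle S,\Gamma'-\Gamma\rangle.$$

Thus $\Gamma$ maximizes $f-c\langle S,\cdot\rangle$. The function $(\ell,\Gamma')\mapsto\ell(\Gamma')-c\langle S,\Gamma'\rangle$ is continuous and affine in each argument, both domains are convex, and $\mathcal L$ is compact. The minimax theorem (Sion, 1958) therefore gives $\ell\in\mathcal L$ with

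$$\sup_{\Gamma'\in\mathcal G}\big(\ell(\Gamma')-c\langle S,\Gamma'\rangle\big)=f(\Gamma)-c\langle S,\Gamma\rangle\le\ell(\Gamma)-c\langle S,\Gamma\rangle.$$

Since $\Gamma\in\mathcal G$, equality holds throughout. □

The next lemma also follows from the result of Gabler (1981). We include a short proof.

**Lemma A.3.** *Every $\theta\in[0,1]^n$ with integer sum satisfies $W(\theta,v)\le\sum_i\theta_i\|v_i\|^2$.*

*Proof of Lemma A.3.* Use induction on $n$, with $n=0$ trivial. If some $\theta_i\in\{0,1\}$, delete that index. Otherwise $\theta\in(0,1)^n$, so $n\ge2$ and $k\ge1$. Translating the vectors so that $\sum_i\theta_iv_i=0$ preserves $W$ and does not increase the right side. By scaling, it suffices to prove $W(\Gamma)\le1$ for a maximizer $\Gamma$ of $W$ on the compact set

$$\{\Gamma\succeq0:\ \Gamma a=0,\ \operatorname{tr}\Gamma=1\}.$$

If the vectors of $\Gamma$ are affinely dependent, use Lemma A.1 and the case already treated. The right side of the claim is linear in $\theta$.

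Otherwise $\Gamma$ is positive definite on $a^\perp$. Lemma A.2 with $c=0$ gives an optimal $C\in\mathcal C$ that is orthogonal to every symmetric $H$ with $Ha=0$ and $\operatorname{tr}H=0$. Since $Ca=0$, we get $C=\mu Q$ for a scalar $\mu$. Taking traces gives $n-k=\mu(n-1)$. Hence $W(\Gamma)=\mu\le1$. □

*Proof of Theorem 3.1(b).* Fix $L>2t$. We prove by induction on $n$ that, for vectors in any Euclidean space,

$$W(\theta,v)\le\Psi_t(A)+L\sum_i\theta_i\big(\|v_i\|^2-1\big)_++L.\tag{11}$$

Letting $L\downarrow2t$ then gives (5).

The case $n=0$ is trivial. If some $\theta_i\in\{0,1\}$, deleting that index preserves the left side and, by (8), does not increase the right side. So assume $\theta\in(0,1)^n$. We must show $F\le L$ on the positive semidefinite cone, where

$$F(\Gamma)=W(\Gamma)-L\sum_i(\Gamma_{ii}-\theta_i)_+-\Psi_t(\Gamma).$$

Lemma A.3 and (8) give $F(\Gamma)\le Lk-(L-2t)\operatorname{tr}\Gamma$. Hence the continuous function $F$ has a maximizer $\Gamma$.

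If the vectors of $\Gamma$ are affinely dependent, apply Lemma A.1. Inequality (11) holds at $\theta^+$ and $\theta^-$ by the case already treated, and its right side is concave in $\theta$. Thus $F(\Gamma)\le L$.

Otherwise $\operatorname{rank}\Gamma\ge n-1$. The first two terms of $F$ are the minimum of the affine functions

$$\Gamma'\mapsto\langle C-K,\Gamma'\rangle+\sum_i\kappa_i\theta_i,\qquad C\in\mathcal C,\quad K=\operatorname{diag}(\kappa),\quad\kappa\in[0,L]^n.$$

Lemma A.2 gives a pair $(C,K)$ that attains this minimum at $\Gamma$ and for which $\Gamma$ minimizes $\langle Z,\cdot\rangle$ on the positive semidefinite cone, where

$$Z=I-2\Gamma_t+K-C.\tag{12}$$

Therefore $Z\succeq0$ and $\langle Z,\Gamma\rangle=0$. It follows that $\Gamma Z=0$ and $\operatorname{rank}Z\le1$. By $\langle Z,\Gamma\rangle=0$ and (9),

$$F(\Gamma)=\langle I-2\Gamma_t,\Gamma\rangle+\sum_i\kappa_i\theta_i-\Psi_t(\Gamma)=\sum_i\kappa_i\theta_i-\|\Gamma_t\|_F^2.$$

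Since $C_{ii}=1-\theta_i$, the diagonal of (12) reads $\theta_i=Z_{ii}+2(\Gamma_t)_{ii}-\kappa_i$. Substitution gives

$$F(\Gamma)=\langle K,Z\rangle-\|K-\Gamma_t\|_F^2.\tag{13}$$

If $Z=0$, then $F(\Gamma)\le0$. Otherwise $Z=\mu uu^\top$ with $\mu>0$, $\|u\|=1$, and $\Gamma u=0$. Then also $\Gamma_tu=0$. Put $\epsilon=u^\top Ku\in[0,L]$. Equation (12) and $C\succeq0$ give $\mu=u^\top Zu\le1+\epsilon$. Moreover, $\|K-\Gamma_t\|_F\ge u^\top(K-\Gamma_t)u=\epsilon$. By (13),

$$F(\Gamma)\le(1+\epsilon)\epsilon-\epsilon^2=\epsilon\le L.\qquad\square$$

*Proof of Theorem 3.1(a).* Define $W$ and $\mathcal C$ using all distributions on $\{0,1\}^n$ with mean $\theta$. The identity $C_{ii}=1-\theta_i$ still holds. Independent coordinates give $W(\Gamma)\le\operatorname{tr}\Gamma$ in place of Lemma A.3. The splitting in Lemma A.1 now applies to every linearly dependent family, because $\sum_ih_i=0$ is no longer required.

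Repeat the preceding induction for (11) without its last term. The only remaining case has $\Gamma$ positive definite. Then $Z=0$, and (13) gives $F(\Gamma)\le0$. □

*Proof of Corollary 3.2.* Let $x_i$ be the features in the pool and $\theta_i$ the feasible inclusion probabilities in Section 3.2. The distribution $R=B^{-1}\sum_i\theta_i\delta_{x_i}$ satisfies $\mathbb ER=P_0$ and $\mathbb E\|m_R-m_0\|^2=\tau s_0^2$, where $m_R$ is its mean. For DAR, both identities follow by conditioning on the pilot. The total variance $s_R^2$ of $R$ therefore has expectation $(1-\tau)s_0^2$.

Every batch satisfies

$$\sum_{i<j}\|X_i-X_j\|^2=B\sum_i\|X_i-m_R\|^2-B^2\|\bar X-m_R\|^2.$$

Given the pool, a design attaining $W(\theta,x)$ gives this sum the expectation $B^2s_R^2-W(\theta,x)$. The design is feasible, so the optimized value is at least as large. Hence

$$\mathrm{Div}(\Pi)\ge c_B\left(1-\tau-\frac{\mathbb EW(\theta,x)}{B^2s_0^2}\right).$$

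Take $t=\min\{1/2,B\lambda_1\}$, so that $\psi_t(B\lambda_j)=\psi(B\lambda_j)$ for all $j$. Theorem 3.1(b) and Jensen's inequality give

$$\mathbb EW(\theta,x)\le\Psi_t\Big(B\int yy^\top\,dP_0(y)\Big)+2t=U_B(\lambda).\qquad\square$$

## B Proofs for Section 2

Write $\Lambda(P)=\int yy^\top\,dP(y)$. A design with $\sum_i\theta_i=B$ defines a batch by listing the selected vectors in uniformly random order. Each position then has distribution $B^{-1}\sum_i\theta_i\delta_{v_i}$.

**Lemma B.1.** *Let $P$ be supported in the unit ball. There are finitely supported distributions $P^{(\ell)}$ on the unit ball with the same mean as $P$, with $\Lambda(P^{(\ell)})\preceq\Lambda(P)$, and with $M_B(P)\le\liminf_\ell M_B(P^{(\ell)})$.*

*Proof of Lemma B.1.* Let $X\sim P$. Choose increasing finite $\sigma$-algebras $\mathcal F_\ell$ that generate $\sigma(X)$, and let $P^{(\ell)}$ be the distribution of $X^{(\ell)}=\mathbb E[X\mid\mathcal F_\ell]$. The mean is preserved, and conditional Jensen's inequality gives the statements about the support and $\Lambda$.

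Given a batch $(X_i^{(\ell)})$ with marginals $P^{(\ell)}$, draw each $X_i$ from the conditional distribution of $X$ given $X^{(\ell)}=X_i^{(\ell)}$. Then $X_i\sim P$, and the triangle inequality in $L^2$ gives

$$M_B(P)^{1/2}\le M_B(P^{(\ell)})^{1/2}+\big(\mathbb E\|X-X^{(\ell)}\|^2\big)^{1/2}.$$

The last term tends to zero by martingale convergence. □

*Proof of Theorem 2.2.* Let $P=\sum_ip_i\delta_{x_i}$ be finitely supported in the unit ball. List each $x_i$ exactly $B$ times, and give each copy inclusion probability $p_i$. Theorem 3.1(b) gives

$$B^2M_B(P)\le\Psi_t(B\Lambda(P))+2t\qquad(0<t\le1/2).$$

The right side is nondecreasing in $\Lambda(P)$, so Lemma B.1 extends the inequality to $P_0$. The choice $t=\min\{1/2,B\lambda_1\}$ gives the upper bound.

For the lower bound, put $\mu_j=\min\{\lambda_j,1/(2B)\}$. Let $P_0$ give mass $(\lambda_j+\mu_j)/2$ to $e_j$, mass $(\lambda_j-\mu_j)/2$ to $-e_j$, and the remaining mass to $0$. Then $\Lambda(P_0)=\operatorname{diag}(\lambda)$. For any batch with marginals $P_0$, the $j$th coordinate $J_j$ of $\sum_iX_i$ is an integer with mean $B\mu_j$. Since $J_j^2\ge J_j$,

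$$\operatorname{Var}(J_j)\ge B\mu_j(1-B\mu_j)=\psi(B\lambda_j).$$

Summing over $j$ gives $B^2M_B(P_0)\ge V_B(\lambda)$. □

Theorem 2.3 needs a sharper estimate for centered unit vectors.

**Lemma B.2.** *Let $\theta\in[0,1]^n$ have sum $B$, and let $v_1,\dots,v_n$ be unit vectors with $\sum_i\theta_iv_i=0$. Put $c=1-1/B$ and $A=\sum_i\theta_iv_iv_i^\top$. Then*

$$W(\theta,v)\le1+c\,\Psi_{1/4}(A).\tag{14}$$

*Proof of Lemma B.2.* Put $t=1/4$. First suppose $\theta_i=1$ for some $i$. Delete that index and apply Theorem 3.1(b), followed by (8):

$$W(\theta,v)\le\Psi_t(A-v_iv_i^\top)+\tfrac12\le\Psi_t(A).$$

Since $\Psi_t(A)\le\operatorname{tr}A=B$, this implies (14).

Now use induction on $n\ge B$. The preceding case covers $n=B$. An index with $\theta_i=0$ can be deleted, so assume $\theta\in(0,1)^n$. It suffices to prove (14) for a maximizer $\Gamma$ of $W-c\Psi_t$ on the nonempty compact convex set

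$$\mathcal G=\{\Gamma\succeq0:\ \Gamma a=0,\ \Gamma_{ii}=\theta_i\text{ for all }i\}.$$

If the vectors of $\Gamma$ are affinely dependent, apply Lemma A.1. Both $\theta^\pm$ satisfy the hypotheses and fall under the cases already treated. Concavity of $\Psi_t$ gives (14).

Otherwise $\Gamma$ is positive definite on $a^\perp$. Let $C\in\mathcal C$ be the optimal matrix given by Lemma A.2, and put

$$H=C-Q+c\Gamma,\qquad \Delta=\Gamma-\Gamma_t.$$

By (10), $Ha=0$ and $H_{ii}=(1-\theta_i)-(1-\theta_i/B)+c\theta_i=0$. Hence $\Gamma\pm\epsilon H\in\mathcal G$ for small $\epsilon>0$. Also, $\langle I,H\rangle=\langle Q,H\rangle=0$. Lemma A.2 therefore gives

$$0=\langle C-c(I-2\Gamma_t),H\rangle=\|H\|_F^2+c\langle\Gamma,H\rangle-2c\langle\Delta,H\rangle.$$

Completing the square yields

$$\langle\Gamma,H\rangle=c\|\Delta\|_F^2-c^{-1}\|H-c\Delta\|_F^2\le c\|\Delta\|_F^2.$$

Since $\langle Q,\Gamma\rangle=\operatorname{tr}\Gamma=B=1+cB$,

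$$W(\Gamma)=\langle Q-c\Gamma+H,\Gamma\rangle\le1+c\big(\operatorname{tr}\Gamma-\|\Gamma\|_F^2+\|\Delta\|_F^2\big)=1+c\,\Psi_t(\Gamma).\qquad\square$$

*Proof of Theorem 2.3.* Both sides of (3) are invariant under translation and scaling, so assume $m_0=0$ and $r=1$. We claim that every centered $P$ on the unit ball satisfies

$$B^2M_B(P)\le s^2+c\,\Psi_{1/4}(B\Lambda(P)),\qquad s^2=\operatorname{tr}\Lambda(P),\quad c=1-1/B.\tag{15}$$

By Lemma B.1, we may take $P=\sum_ip_i\delta_{x_i}$ with finite support. We extend its atoms to unit vectors by adding coordinates whose variance no design can reduce appreciably.

Fix an integer $\ell>B$. For each $i$, let $f_{i1},\dots,f_{i\ell}$ be unit vectors with sum zero and pairwise inner products $-1/(\ell-1)$. Place these families in mutually orthogonal spaces, and define

$$v_{ij}=\Big(x_i,\ \sqrt{1-\|x_i\|^2}\,f_{ij}\Big),\qquad\theta_{ij}=\frac{Bp_i}{\ell}.$$

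These satisfy the hypotheses of Lemma B.2. The matrix $A$ is the direct sum of $B\Lambda(P)$ and a positive semidefinite matrix of trace $B(1-s^2)$. By (14) and (8),

$$W(\theta,v)\le1+c\,\Psi_{1/4}(B\Lambda(P))+(B-1)(1-s^2).\tag{16}$$

Take an optimal design, and put $J_i=\sum_jz_{ij}$. Then $J_i\le B$, $\mathbb EJ_i=Bp_i$, and

$$\Big\|\sum_jz_{ij}f_{ij}\Big\|^2=\frac{J_i(\ell-J_i)}{\ell-1}\ge J_i\,\frac{\ell-B}{\ell-1}.$$

The first components of the selected vectors, in random order, form a batch with marginals $P$. Therefore

$$W(\theta,v)\ge B^2M_B(P)+B(1-s^2)\,\frac{\ell-B}{\ell-1}.\tag{17}$$

Combining (16) and (17) and letting $\ell\to\infty$ proves (15).

Let $g=\sum_j[\sigma_j^2-(\sigma_j-1/(4B))_+^2]$. Then $\Psi_{1/4}(B\Sigma)=Bs_0^2-B^2g$, so (15) reads

$$M_B(P_0)\le\frac{s_0^2}{B}-\frac{g}{c_B}.$$

Substitution in (1) at $\rho=0$ gives $\mathrm{Div}^\star(0)\ge1+g/s_0^2$, which is (3). If $4B\sigma_1\le1$, then $g=\operatorname{tr}\Sigma^2$, which gives (4). □

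*Proof of Proposition 2.4.* Put $\gamma_j=1/(1-2p_j)$ and $\beta=\|m_0\|^2=\sum_j\gamma_jp_j^2$. Then

$$\|\sqrt{\gamma_j}\,e_j-m_0\|^2=\gamma_j(1-2p_j)+\beta=r^2,\qquad\|0-m_0\|^2=\beta<r^2.$$

The covariance is $\Sigma=\operatorname{diag}(\gamma_jp_j)-m_0m_0^\top$. Hence $\sigma_1\le\max_j\gamma_jp_j\le1/(4B)\le r^2/(4B)$, and the hypotheses of (4) hold. Moreover,

$$s_0^2=\sum_j\gamma_jp_j-\beta,\qquad\operatorname{tr}\Sigma^2=\sum_j\gamma_j^2p_j^2(1-2p_j)+\beta^2=\beta r^2.$$

The right side of (4) is therefore $1+\beta/s_0^2$.

In any batch with marginals $P_0$, the count of atom $j$ is an integer with mean $Bp_j$, so its variance is at least $Bp_j(1-Bp_j)$. Consequently,

$$B^2M_B(P_0)\ge\sum_j\gamma_jBp_j(1-Bp_j)=Bs_0^2-B(B-1)\beta.$$

By (1), $\mathrm{Div}^\star(0)\le1+\beta/s_0^2$. Thus (4) is an equality. □
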